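# Teaching Any Belief: An Exponential Gap between Bayesian and Cooperative Learners

Claude

*Autonomous unpublished manuscript*

## 1 Background Materials

**Teaching a Belief.** Generalized Belief Transport (GBT) places Bayesian and cooperative learners in one cube of learning rules [Wang et al., 2023]. In that framework, a teacher succeeds by bringing the learner to a target distribution over hypotheses. The sequential theory of teaching treats targets that are point masses, and these are approached exponentially fast by both Bayesian and cooperative learners [Wang et al., 2020]. A teacher who is uncertain, however, has a whole distribution to convey. We ask: *which learners can be taught an arbitrary belief from a fixed finite data set, and how many examples does accuracy $\delta$ take?*

Here the two kinds of learner separate. A Bayesian learner needs at least a power of $1/\delta$ examples, if it can be taught at all. Under a rank condition and a spanning condition, every other learner on the edge from Bayes to cooperation needs only $O(\log(1/\delta))$, and this order is optimal. For suitable data frequencies the teacher need not even choose the examples. Reordering a given sample of size $k$ conveys any belief with error $e^{-ck}$.

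**Sequential GBT.** Let $\mathcal D=\{1,\dots,n\}$ be the data and $\mathcal H=\{1,\dots,m\}$ the hypotheses, with $n,m\ge2$. Fix a finite cost matrix $C$ and a positive $\eta\in\mathcal P(\mathcal D)$. A learner with belief $\theta$ computes the plan

$$\arg\min_{P\ge0}\ \langle C,P\rangle-\epsilon_PH(P)+\epsilon_\eta \mathrm{KL}(P\mathbf 1|\eta)+\epsilon_\theta \mathrm{KL}(P^T\mathbf 1|\theta),$$

where $H(P)=-\sum(P_{dj}\log P_{dj}-P_{dj})$ and $\mathrm{KL}(r|\eta)=\sum(r_d\log(r_d/\eta_d)-r_d+\eta_d)$. An infinite weight means a hard constraint. After seeing $d$, the learner adopts the normalized $d$-th row of the plan. We keep $\eta$ fixed, as in the (PS) setting of Wang et al. [2023], and assume $0<\epsilon_P<\infty$ and $\epsilon_\theta>0$. Put

$$K=e^{-C/\epsilon_P},\qquad a=\frac{\epsilon_\eta}{\epsilon_\eta+\epsilon_P}\in[0,1],\qquad b=\frac{\epsilon_\theta}{\epsilon_\theta+\epsilon_P}\in(0,1].$$

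The plan equals $\mathrm{diag}(u)K\,\mathrm{diag}(v)$ for positive vectors satisfying the scaling equations [Chizat et al., 2018]

$$u=(\eta/Kv)^a,\qquad v=(\theta/K^Tu)^b. \tag{1}$$

Bayesian inference is $(a,b)=(0,1)$, and cooperative inference is $(1,1)$.

We identify a positive belief $\theta$ with $x=\log\theta$ in $V=\mathbb R^m/\mathbb R\mathbf 1$, with the Euclidean norm $|x|^2=\sum_{j<l}(x_j-x_l)^2$. Let $T_d:V\to V$ be the update on datum $d$. The *teaching cost* is

$$\mathrm{TC}(x_0,x^*,\delta)=\min\{k:\ |T_{d_k}\cdots T_{d_1}x_0-x^*|\le\delta\text{ for some }d_1,\dots,d_k\},$$

with $\min\emptyset=\infty$. The target $x^*$ is *teachable* from $x_0$ if this is finite for every $\delta>0$.

**Responsive Learners.** Let $\ell_d\in V$ be the logarithm of the $d$-th row of $K$. For $v$ in the closed simplex $\Delta=\mathcal P(\mathcal H)$, define

$$Z_j(v)=\sum_dK_{dj}\Big(\frac{\eta_d}{(Kv)_d}\Big)^a,\qquad q_j^v(d)=\frac{K_{dj}}{Z_j(v)}\Big(\frac{\eta_d}{(Kv)_d}\Big)^a,\qquad z(v)=\log Z(v)\in V.$$

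The distributions $q_j^v$ are the normalized columns of the plan, so they are the likelihoods that the learner effectively uses. We call the learner *responsive at $v$* if $z(v)$ is interior to the convex hull of the $\ell_d$, and *responsive* if this holds for all $v\in\Delta$. When $b=1$, this says that every nonzero linear combination of log-odds can always be raised by some datum.

A Bayesian learner must be responsive if every belief is to be teachable. Section 3 shows that $K$ has rank $m$ and the learner is responsive for all $a\in[0,1]$ in each of these cases:

- every problem with two distinguishable hypotheses;
- every generic cost with $n\ge m$, once $\epsilon_P$ is large;
- random problems with many data, with high probability.

For such problems we obtain the following picture.

| Learner | Teaching cost | Statement |
|---|---|---|
| $\epsilon_\theta=\infty$, $\epsilon_\eta=0$ | at least $\delta^{-\frac{m-1}{n-m+1}+o(1)}$ for almost every target | Proposition 2 |
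| $\epsilon_\theta=\infty$, $\epsilon_\eta>0$ | $O(\log(1/\delta)+1/a)$ for every target | Theorem 8 |
| $\epsilon_\theta<\infty$ | infinite for some targets; $O(\log(1/\delta))$ on a given bounded set when $\epsilon_\theta$ is large | Proposition 11 |

Neither term in the middle row can be improved in general (Proposition 14). The result on reordering is Theorem 10.

The proof exploits near-certainty. A learner who is almost sure of one hypothesis updates by a translation of log-odds, plus a correction proportional to its remaining doubt. Time spent at doubt of order $2^{-i}$ therefore writes the $i$-th binary digit of the final belief. The teacher leads the learner toward certainty, writes digits on the way, and then leads it back.

**Earlier Work.** Wang et al. [2020] study consistency and rates for point-mass targets. Wang et al. [2023] study the beliefs produced by random and periodic teachers. We know of no earlier bound for interior targets when $\epsilon_\eta>0$. Zhu [2013] designs teaching sets for Bayesian learners through sufficient statistics. Liu et al. [2017] teach gradient learners with $O(\log(1/\delta))$ examples, but their teacher may synthesize, combine or rescale examples, and so has a continuum of choices. Our teacher has $n$ choices.

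Reachability with finitely many inputs is studied in quantized control [Bicchi et al., 2002]. For linear systems it can fail for arithmetic reasons, such as a Pisot multiplier [Chitour and Piccoli, 2001]. Theorem 8 needs no arithmetic condition. Steering by digit expansions goes back to Rényi [1957] and Hutchinson [1981]; see Lai and Loreti [2012] for its use in control. That argument relies on contraction, and we use it for $\epsilon_\theta<\infty$. For $\epsilon_\theta=\infty$ the updates are not contractions, and the digits must come from another source.

The influence of data order on gradient training has been demonstrated by Shumailov et al. [2021] and LeDoux [2026], and analyzed through commutators by Sweeney [2026]. Theorem 10 shows that in GBT the order alone can set the entire belief with exponential accuracy.

## 2 Proofs

**Notations.** Since $V$ is identified with the interior of $\Delta$, we also write $z(y)$ for $y\in V$. The vertices of $\Delta$ are $\mathbf e_h$, and $z_h=z(\mathbf e_h)$. A *count vector* $N\in\mathbb Z_{\ge0}^n$ is a multiset of data, of size $\sum_dN_d$. For $\nu\in\mathbb R^n$ and vectors $s_d\in V$, we write $\nu\cdot s=\sum_d\nu_ds_d$.

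Constants may depend on $K$, $\eta$, and the set $I$ introduced below. They do not depend on $a$, $b$, $\delta$ or the data sequence unless we say so. Subscripts show further dependence. We fix $\Lambda$ with $|\ell_d-z(v)|\le\Lambda$ for all $d,v,a$.

**Proposition 1.** *The map $F(y)=y/b+z(y)$ is a diffeomorphism of $V$, and*

$$T_dx=F^{-1}(x)+\ell_d .$$

*Moreover, $Dz=O(a)$ and $D(F^{-1})=O(1)$ on $V$.*

*Proof.* With $y=\log v$, Eq. (1) reads $x=F(y)$ in $V$. The $d$-th row of the plan has logarithm $y+\ell_d$ in $V$. Differentiation gives $Dz=-aQ$, where

$$Q_{jl}=\sum_dq_j^v(d)\,\frac{K_{dl}v_l}{(Kv)_d}.$$

This is a product of two stochastic matrices. By compactness, the entries $q^v_j(d)$ of the first are at least some $c>0$. Hence $Q$ contracts the norm $\max_jx_j-\min_jx_j$ by the factor $1-c$. Banach's theorem then gives a unique solution of $y=b(x-z(y))$ for each $x$, and $DF$ has a uniformly bounded inverse. □

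**Proposition 2.** *Fix a prior $x_0$.*

*(i) For every learner, the targets with $\mathrm{TC}\le k$ have volume $O(n^k\delta^{m-1})$. For almost every target,*

$$\liminf_{\delta\to0}\frac{\mathrm{TC}(x_0,x^*,\delta)}{\log(1/\delta)}\ge\frac{m-1}{\log n}.$$

*(ii) Let $(a,b)=(0,1)$. If the learner is not responsive, an open half-space of targets is not teachable. If it is responsive and $0<\beta<\frac{m-1}{n-m+1}$, then almost every target has $\mathrm{TC}\ge\delta^{-\beta}$ for all small $\delta$.*

*Proof.* (i) There are at most $2n^k$ sequences of length at most $k$, which gives the volume bound. For $\beta'<(m-1)/\log n$, the bound is summable along $\delta=2^{-i}$, $k=\beta'\log(1/\delta)$. Apply the Borel–Cantelli lemma and the monotonicity of TC in $\delta$.

(ii) Here $z$ is constant, and $T_d$ is translation by $s_d=\ell_d-z$. If the learner is not responsive, some $w\ne0$ has $\langle w,s_d\rangle\le0$ for all $d$. Then $\langle w,x\rangle$ never increases.

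Otherwise, some $m-1$ of the $s_d$ form a basis. Fix a ball in $V$. Given the counts of the other $n-m+1$ data, boundedly many values of these $m-1$ counts put the belief within distance $1$ of the ball. So the targets in the ball with $\mathrm{TC}\le k$ have volume at most a constant times $(k+1)^{n-m+1}\delta^{m-1}$. This is summable along $\delta=2^{-i}$, $k=2^{(i+1)\beta}$, and we conclude as in (i). □

The next lemma provides control up to a bounded error. It is the familiar greedy argument used by Blackwell [1956] and, for teaching, by Liu et al. [2017].

**Lemma 3.** *Let $G_d:V\to V$ be maps, let $\Omega\subseteq V$, and let $\gamma>0$. Suppose that for all $x\in\Omega$ and all unit vectors $w$,*

$$\max_d|G_dx-x|\le\Lambda,\qquad \max_d\langle w,G_dx-x\rangle\ge\gamma .$$

*Put $B=\Lambda^2/\gamma+\Lambda+\gamma$. Call $\pi_0,\pi_1,\dots$ a guide if $|\pi_{t+1}-\pi_t|\le\gamma/2$ and the closed $B$-balls about the $\pi_t$ lie in $\Omega$. If $|x_0-\pi_0|\le B$, one can choose $x_{t+1}=G_{d_{t+1}}x_t$ so that $|x_t-\pi_t|\le B$ for all $t$. The guide may be chosen adaptively.*

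*Proof.* Let $r=|x_t-\pi_t|\le B$. If $r\ge\Lambda^2/\gamma$, take $w=(\pi_t-x_t)/r$. For some $d$,

$$|G_dx_t-\pi_t|^2\le r^2-2\gamma r+\Lambda^2\le(r-\gamma/2)^2.$$

If $r<\Lambda^2/\gamma$, every $d$ gives $|G_dx_t-\pi_t|\le B-\gamma$. In both cases $|x_{t+1}-\pi_{t+1}|\le B$. □

**Standing Assumptions.** From here through Theorem 10, $b=1$ and $K$ has rank $m$. Fix a hypothesis $h$, and identify $V$ with $\mathbb R^{m-1}$ through the coordinates $x_j-x_h$, $j\neq h$. Define

$$\xi(x)=(e^{x_j-x_h})_{j\ne h},\qquad \rho(x)=\sum_{j\ne h}\xi_j(x),\qquad s_d=\ell_d-z_h.$$

The *doubt* $\rho$ is convex and satisfies $\rho(x')\le e^{|x'-x|}\rho(x)$. By Proposition 1,

$$T_dx=x+s_d+E(x),\qquad E(x)=z_h-z(F^{-1}x). \tag{2}$$

The correction $E$ does not depend on $d$.

**Lemma 4.** *There is an invertible matrix $W=W(a)$, with $W$ and $W^{-1}$ bounded uniformly in $a$, such that for all $x\in V$,*

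$$E(x)=aW\xi(x)+O(a\rho(x)^2),\qquad E(x)=O(a\rho(x)),\qquad DE(x)=O(a\rho(x)).$$

*Proof.* Rescaling $v$ does not change $z(v)$, so normalize $v_h=1$. The relation $x=F(y)$ becomes $\xi_j=v_jZ_j/Z_h$. The ratios $Z_j/Z_h$ are bounded above and below, so $\xi$ is small exactly when $(v_j)_{j\ne h}$ is small. This change of variables has an invertible diagonal derivative at $0$.

Hence $E$ is an analytic function of $(\xi,a)$ near $\{0\}\times[0,1]$. It vanishes at $\xi=0$. It also vanishes at $a=0$, where $z$ is constant. So $E/a$ is analytic there too.

Write $q_j=q_j^{\mathbf e_h}$. Since $K_{dl}/K_{dh}=(Z_l/Z_h)(\mathbf e_h)\,q_l(d)/q_h(d)$, we have

$$(Kv)_d^{-a}=K_{dh}^{-a}\Big(1-a\sum_{l\ne h}\xi_l\frac{q_l(d)}{q_h(d)}+O(\rho^2)\Big).$$

Substituting into $\log(Z_j/Z_h)$ shows that the linear part of $E$ is $aW\xi$, with

$$W_{jl}=\sum_d\frac{q_j(d)q_l(d)}{q_h(d)}-1=\sum_d\frac{(q_j(d)-q_h(d))(q_l(d)-q_h(d))}{q_h(d)}.$$

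The $q_j$ are the columns of a positive diagonal scaling of $K$, so they are linearly independent. Thus $W$ is a positive definite Gram matrix. It is continuous in $a\in[0,1]$, so its inverse is uniformly bounded.

Taylor's theorem for $E/a$, together with $D\xi=O(\rho)$, gives the three estimates when $\rho$ is below a small constant. For larger $\rho$, they follow from $E=O(a)$ and $DE=O(a)$. The first bound holds because $z$ is smooth on $\Delta\times[0,1]$ and constant at $a=0$. The second follows from Proposition 1. □

For a data sequence $d_1,\dots,d_k$ and a starting point $x_0$, let $x_t$ be the learner's path. Call $\hat x_t=x_0+s_{d_1}+\dots+s_{d_t}$ the *frozen path*.

**Lemma 5.** *There are constants $c_0,A_1>0$ for which the following hold.*

*(i) If $S=\sum_{t<k}\rho(\hat x_t)\le c_0$, then $|x_t-\hat x_t|\le A_1S\le1$ for $t\le k$.*

*(ii) Let $x_t'$ be a second path with the same data, and let $S=\sum_{t<k}\rho(x_t)$. Then $|x'_k-x_k|\le e^{A_1S}|x_0'-x_0|$, provided that the right side is at most $1$.*

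*(iii) Every count vector $N$ of size $k\ge1$ has an ordering, called even, for which $\hat x_t=x_0+\frac tkN\cdot s+O(1)$.*

*Proof.* (i) We have $x_t-\hat x_t=\sum_{i<t}E(x_i)$. While the two paths stay within distance $1$, Lemma 4 gives $|E(x_i)|\le A_1\rho(\hat x_i)$. Take $c_0=1/A_1$ and use induction.

(ii) While the two paths stay within distance $1$, the bound on $DE$ shows that step $t$ multiplies their distance by at most $1+A_1\rho(x_t)$. Use induction again.

(iii) Label the $i$-th copy of $d$ by $i/N_d$, and sort by label. If the $t$-th item has label $\alpha$, the first $t$ items include between $\alpha N_d-1$ and $\alpha N_d$ copies of $d$. Summing over $d$ gives $|t-\alpha k|\le n$. So they include $tN_d/k+O(1)$ copies of $d$. □

Now let $I\subseteq[0,1]$ be a compact set of values of $a$ for which the learner is responsive at $\mathbf e_h$, and let $a\in I\setminus\{0\}$. We have

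$$T_dx-x=s_d+O(\rho(x)),\qquad T_d^{-1}x-x=z(x-\ell_d)-\ell_d=-s_d+O(\rho(x)).$$

By compactness, there are $\gamma,\rho_0>0$ such that Lemma 3 applies to both families $T_d$ and $T_d^{-1}$ on $\{\rho<\rho_0\}$. Fix its constant $B$. Guides may then move anywhere in the open convex set

$$\Omega_h=\{x:\rho(x)<e^{-B}\rho_0\}.$$

Define the *gain* of a path $x_0,\dots,x_k$ as $(aW)^{-1}\sum_{t<k}E(x_t)$. The next lemma writes one digit, at a cost that does not depend on its scale $\tau$.

**Lemma 6.** *There are constants $\kappa,L_0>0$ with the following property. Let $\pi(\tau)$ be the point with $\xi=\kappa^2\tau\mathbf 1$. Let $0<\tau\le1$ and $g\in[0,2\tau]^{m-1}$. Then $\pi(\tau)\in\Omega_h$, and from any point within $B$ of $\pi(\tau)$ or $\pi(2\tau)$, some sequence of at most $L_0$ data ends within $B$ of $\pi(\tau)$ and has gain within $\tau/4$ of $g$ in every coordinate.*

*Proof.* In this proof, implied constants do not depend on $\kappa\le1/2$. Let $\pi^j$ be the point with $\xi_j=\kappa\tau$ and $\xi_l=\kappa^2\tau$ for $l\ne j$.

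Move the guide along straight segments from its starting point to each $\pi^j$ in turn, and finally to $\pi(\tau)$. At $\pi^j$, let it wait until the sum of $\xi_j(x_t)$ over the steps of this wait first reaches $g_j$. Every guide point has $\rho\le m\kappa\tau$, so it lies in $\Omega_h$ when $\kappa$ is small. By Lemma 3, the learner follows within distance $B$.

Travel takes $O(\log(1/\kappa))$ steps. It contributes $O(\tau\kappa\log(1/\kappa))$ to $\sum\xi(x_t)$.

During the wait at $\pi^j$, we have $e^{-B}\kappa\tau\le\xi_j(x_t)\le e^B\kappa\tau$. The wait therefore lasts $O(1/\kappa)$ steps and overshoots $g_j$ by $O(\kappa\tau)$. Each other coordinate receives $O(1/\kappa)\cdot O(\kappa^2\tau)=O(\kappa\tau)$.

The total length is $O(1/\kappa)$, so $\sum\rho(x_t)^2=O(\kappa\tau^2)$. By Lemma 4, the gain is $g+O(\tau\kappa\log(1/\kappa))$. Fix $\kappa$ small enough. □

Call a pair $(x_0,x^*)$ *$L$-connected* if three conditions hold: $|x_0|,|x^*|\le L$; at most $L$ data lead from $x_0$ into $\Omega_h$; and at most $L$ data lead from some point of $\Omega_h$ exactly to $x^*$.

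---

**Algorithm 1** Teaching by Ordering

**input:** prior $x_0$, target $x^*$, count vector $N$, accuracy $\delta$

1. Run the learner backward from $x^*$ toward $\mathbf e_h$. Reserve these data as the ending.
2. Lead the learner from $x_0$ toward $\mathbf e_h$, and compute the gain still required.
3. Supply this gain digit by digit, using Lemma 6.
4. Present the unused data in even order, followed by the ending.

**output:** an ordering of $N$

---

**Proposition 7.** *There is a constant $A_0$ with the following property. For every $L\ge1$ there is $L'$, and for each $a\in I\setminus\{0\}$ a vector $\omega\in V$ with $|\omega|\le L'$, such that the following holds. Let $(x_0,x^*)$ be $L$-connected, let $0<\delta<1$, and let $N$ be a count vector of size $k\geq1$ with*

$$|N\cdot s-\omega|\le L,\qquad \min_dN_d\ge L'/a+A_0\log(k/\delta). \tag{3}$$

*Then some ordering of $N$ takes $x_0$ to within $\delta$ of $x^*$.*

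*Proof.* **Step 1: the ending.** We build points $x_0^*=x^*,x_1^*,\dots$ and data $d_t^*$ with $T_{d_t^*}x_t^*=x_{t-1}^*$. At most $L$ backward steps reach $\Omega_h$. From there, apply Lemma 3 to the maps $T_d^{-1}$, with a guide that moves in direction $-\mathbf 1$ at speed $\gamma/2$. This gives

$$\rho(x_t^*)=O_L(e^{-c_1t}),$$

where $c_1\in(0,\log2]$ does not depend on $L$. Hence $E^*=\sum_{t\ge1}E(x_t^*)$ converges and is $O_L(1)$. By Eq. (2), for every $J$,

$$x^*=x_J^*+\sum_{t=1}^Js_{d_t^*}+E^*+O_L(e^{-c_1J}). \tag{4}$$

**Step 2: the opening.** By connectedness and Lemma 3, $O_L(1)$ data lead from $x_0$ to within $B$ of $\pi(1)$. Along the forward path, define the *residual* at time $t$ by

$$r=(aW)^{-1}\Big(x^*-x_0-N\cdot s-E^*-\sum_{i<t}E(x_i)\Big). \tag{5}$$

Each piece of the path lowers the residual by its gain.

Put $\omega=-(R+1)aW\mathbf 1$, where $R$ is a positive integer. The residual after the opening is $r^{(0)}=(R+1)\mathbf 1+O_L(1/a)$, and the implied constant does not depend on $R$. We may therefore fix $R=O_L(1/a)$, depending only on $L$ and $a$, so that

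$$r^{(0)}-\mathbf 1\in[R/2,\,3R/2]^{m-1}.$$

With this choice, $|\omega|=O_L(1)$.

**Step 3: the digits.** Define scales $\tau_i$ and marks $\mu_i$ by

$$\begin{aligned}\tau_i&=1,& \mu_i&=\mathbf 1+(1-i/R)(r^{(0)}-\mathbf 1)&&(0\le i\le R),\\ \tau_i&=2^{R-i},&\mu_i&=\tau_i\mathbf 1&&(i>R).\end{aligned}$$

We arrange that after stage $i$ the learner is within $B$ of $\pi(\tau_i)$, and that its residual satisfies $\|r^{(i)}-\mu_i\|_\infty\le\tau_i/4$. This holds for $i=0$.

Suppose it holds for $i-1$, and put $g=r^{(i-1)}-\mu_i$. The coordinates of $g$ lie in $[1/4,7/4]$ if $i\le R$, and in $[\tau_i/2,3\tau_i/2]$ if $i>R$. Also $\tau_{i-1}\in\{\tau_i,2\tau_i\}$. So Lemma 6 carries out stage $i$.

Stop after stage $R+J$, where $J=\lceil c_1^{-1}\log(L''k/\delta)\rceil$. The constant $L''\geq1$ depends only on $L$ and is fixed below. The learner is now at a point $x'$ whose doubt and residual are both $O(2^{-J})$.

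**Step 4: the unused data.** The opening, the stages, and the ending $d_J^*,\dots,d_1^*$ together use at most $O_L(1)+L_0(R+J)+J$ data. By Eq. (3), this is at most $\min_dN_d$ if $A_0=(L_0+1)/c_1$ and $L'$ is large. So the unused data form a count vector $N'\ge0$. Eqs. (2), (5) and (4) give

$$x'+N'\cdot s=x^*-\sum_{t=1}^Js_{d_t^*}-E^*-aWr^{(R+J)}=x_J^*+O_L(e^{-c_1J}).$$

Present $N'$ in even order. The frozen path stays within $O(1)$ of a segment whose two ends have doubt $O_L(e^{-c_1J})$. Since $\rho$ is convex, its sum along the frozen path is $O_L(ke^{-c_1J})=O_L(\delta/L'')$.

For large $L''$, Lemma 5(i) puts the learner within $O_L(\delta/L'')$ of $x_J^*$. Now present the ending. Since $\sum_t\rho(x_t^*)=O_L(1)$, Lemma 5(ii) bounds the final error by $O_L(\delta/L'')$. This is at most $\delta$ for large $L''$. □

**Theorem 8 (Teaching any belief).** *Let $\epsilon_\theta=\infty$ and $\operatorname{rank}K=m$. Let $I\subseteq[0,1]$ be a compact set of values of $a$ for which the learner is responsive. There is a constant $A$, and for each bounded $X\subset V$ a constant $A_X$, such that*

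$$\mathrm{TC}(x_0,x^*,\delta)\le A\log(1/\delta)+A_X/a$$

*for all $x_0,x^*\in X$, all $0<\delta<1$, and all $a\in I\setminus\{0\}$.*

*Proof.* **Step 1: connectedness.** The moves of $T_d$ are $\ell_d-z(F^{-1}x)$. The maps $G_d=F^{-1}T_d^{-1}F$ satisfy

$$G_dy=y+z(y)-\ell_d.$$

By responsiveness and compactness, Lemma 3 applies to both families with $\Omega=V$. Steer $x_0$ by the $T_d$, and $F^{-1}x^*$ by the $G_d$, toward a fixed point of sufficiently small doubt. Since $F(y)-y$ is bounded, all pairs in $X\times X$ are $L$-connected for some $L=L(X)$. We may take $L\ge n\Lambda$.

**Step 2: the counts.** The convex hull of the $s_d$ contains a ball about $0$ whose radius is independent of $a\in I$. So there is $\nu\ge0$ with $\nu\cdot s=\omega$ and $\nu=O_L(1)$.

The hull also contains a small negative multiple of $\frac1n\sum_ds_d$. Mixing the weights of that point with the uniform weights gives a probability vector $p$ with $p\cdot s=0$ and $\min_dp_d\ge c>0$.

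Take $N=\lceil\nu+tp\rceil$, coordinatewise. Then $|N\cdot s-\omega|\le n\Lambda$, $\min_dN_d\ge ct$, and $k=t+O_L(1)$. Since $A_0\log k\le ct/2+O_L(1)$, Eq. (3) holds for some $t=(2A_0/c)\log(1/\delta)+O_L(1/a)$. Apply Proposition 7. □

Responsiveness at a single vertex already determines which beliefs are teachable from every prior.

**Theorem 9.** *Let $\epsilon_\theta=\infty$, $\epsilon_\eta>0$ and $\operatorname{rank}K=m$. Suppose that the learner is responsive at $\mathbf e_h$. Let $U$ be the set of beliefs reached from $\Omega_h$ by finite data sequences. Then $U$ is open, and a target is teachable from every prior if and only if it lies in $\overline U$. For every prior and every target in $U$, we have $\mathrm{TC}=O(\log(1/\delta))$ as $\delta\to0$.*

*Proof.* Take $I=\{a\}$. The set $U$ is open because the $T_d$ are homeomorphisms.

Put $\varphi(x)=\sum_{j\ne h}\sqrt{\xi_j(x)}$, and let $v$ correspond to $F^{-1}x$. Since $\xi_j(T_dx)=\xi_j(x)q_j^v(d)/q_h^v(d)$,

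$$\sum_dq_h^v(d)\,\varphi(T_dx)=\sum_{j\ne h}\sqrt{\xi_j(x)}\sum_d\sqrt{q_j^v(d)q_h^v(d)}\le(1-c)\varphi(x).$$

Here $c>0$ by compactness, because $q_j^v\ne q_h^v$ throughout $\Delta$. So some datum always reduces $\varphi$ by the factor $1-c$, and every prior can be led into $\Omega_h$.

Every pair with target in $U$ is therefore $L$-connected for some $L$. Step 2 of Theorem 8 gives the cost bound, and it follows that all points of $\overline U$ are teachable. Conversely, a learner starting in $\Omega_h$ never leaves $U$. □

We next take the choice of examples away from the teacher. Define

$$\mathcal S_j=\{p\in\mathcal P(\mathcal D):p\cdot\ell=z_j\},\qquad \mathcal S=\operatorname{conv}(\mathcal S_1\cup\dots\cup\mathcal S_m).$$

Data with frequencies in $\mathcal S_j$ produce no net movement of the frozen path at $\mathbf e_j$.

**Theorem 10 (Teaching by order alone).** *Fix a responsive learner with $\epsilon_\theta=\infty$, $\epsilon_\eta>0$ and $\operatorname{rank}K=m$. Let $p$ be interior to $\mathcal S$ in the hyperplane $\sum_dp_d=1$. There is $c>0$ such that the following holds for each bounded $X\subset V$ and all sufficiently large $k$. For all $x_0,x^*\in X$, every count vector $N$ of size $k$ with $\|N/k-p\|\le c$ has an ordering that takes $x_0$ to within $e^{-ck}$ of $x^*$.*

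*Proof.* Constants here may depend on $a$ and $p$. Write $s_d^j=\ell_d-z_j$. We split the sample into $m$ parts, use up $m-1$ of them in round trips toward the first $m-1$ vertices, and teach with the last part.

**Step 1: splitting.** As in Theorem 8, each $\mathcal S_j$ contains a strictly positive vector $p^j$. The cone over $\mathcal S$ is the sum of the cones over the $\mathcal S_j$. Choose $\lambda,c>0$ so that it contains the $2c$-ball about $p-\lambda\sum_jp^j$.

Fix any $\omega\in V$, and choose $\nu$ with $\nu\cdot s^m=\omega$. For large $k$, we can write

$$N=\nu+\sum_j(M^j+\lambda kp^j),\qquad M^j\ge0,\quad M^j\cdot s^j=0.$$

Put $N^j=\lfloor M^j+\lambda kp^j\rfloor$ for $j<m$, and $N^m=N-\sum_{j<m}N^j$. There is $c'>0$, independent of $\omega$, such that for large $k$,

$$\min_{j,d}N_d^j\ge c'k,\qquad |N^j\cdot s^j|\le n\Lambda\ \ (j<m),\qquad |N^m\cdot s^m-\omega|\le mn\Lambda. \tag{6}$$

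**Step 2: a round trip.** Fix $j<m$. We claim that each bounded set $Y$ has a bounded set $Y'$ with the following property. For large $k$ and any start in $Y$, every $N^j$ of size at most $k$ satisfying Eq. (6) has an ordering that ends in $Y'$.

Use the notation of Lemma 5 with $h=j$. Choose $\nu'$ with $\nu'\cdot s^j=-\mathbf 1$, and $c''\in(0,1]$ with $c''\|\nu'\|_\infty\le c'/8$. Let $\sigma>0$ be a small constant, fixed below.

By Lemma 3, boundedly many data lead from the start to a point $x'$ with $\rho(x')\le\sigma$. The remaining counts $\tilde N$ satisfy $|\tilde N\cdot s^j|\le B'$, where $B'$ depends on $\sigma$ and $Y$. Split them as

$$N'=\lfloor\tilde N/2+c''k\nu'\rfloor,\qquad N''=\tilde N-N'.$$

For large $k$, both are nonnegative. Every coordinate of the mean frozen step is then at most $-c''/2$ for $N'$, and at least $c''/2$ for $N''$.

Present $N'$ and then $N''$, each in even order. After $t$ steps of the first part, the frozen path has doubt $O(\sigma e^{-c''t/2})$. At $t$ steps before the end of the second part, it has doubt $O(\sigma e^{B'-c''t/2})$. The implied constants do not depend on $\sigma$ or $B'$.

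If we omit the last $t_0=\lceil2B'/c''\rceil$ steps, the doubts sum to $O(\sigma/c'')$. Fix $\sigma$ so that this is at most $c_0$. By Lemma 5(i), the learner is within $1$ of the frozen path until the last $t_0$ steps. It therefore ends within $1+2\Lambda t_0+B'$ of $x'$, which proves the claim.

**Step 3: teaching.** Starting from $X$, apply the claim for $j=1,\dots,m-1$. The learner ends in a bounded set $X'$ that does not depend on $\omega$.

Take $h=m$. By Step 1 of Theorem 8, all pairs in $X'\times X$ are $L$-connected for some $L\ge mn\Lambda$. Use the vector $\omega$ of Proposition 7 in the splitting. Decrease $c$ so that $A_0c\le c'/2$. By Eq. (6), $N^m$ satisfies Eq. (3) with $\delta=e^{-ck}$ for all large $k$. Proposition 7 completes the ordering. □

It remains to treat a soft constraint on the prior. No rank condition is needed here, and $a=0$ is allowed.

**Proposition 11.** *Let $\epsilon_\theta<\infty$ and $\lambda=1-b$. The targets teachable from a given prior form a bounded subset of $V$. If the learner is responsive and $X\subset V$ is bounded, then for fixed $a$ and all sufficiently small $\lambda$,*

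$$\mathrm{TC}(x_0,x^*,\delta)=O_{a,X}\Big(\frac1\lambda\log\frac1{\lambda\delta}\Big)\qquad(x_0,x^*\in X,\ 0<\delta<1).$$

*Proof.* With $y=F^{-1}x$, we have $T_dx=b(x-z(y))+\ell_d$. So $|T_dx|\le b|x|+O(1)$, which proves the first statement.

On $\Omega=\{|x|\le\lambda^{-1/2}\}$, the moves of $T_d$ are $\ell_d-z(y)+O(\sqrt\lambda)$. The moves of $G_d=F^{-1}T_d^{-1}F$ at $y\in\Omega$ are $z(y)-\ell_d+O(\sqrt\lambda)$. For small $\lambda$, Lemma 3 applies to both families, with $\Lambda+1$ in place of $\Lambda$ and constants independent of $\lambda$. Also, $F$ and $F^{-1}$ move points of $\Omega$ by $O(1)$.

Fix $h$, and let $\pi$ be the point with $\xi(\pi)=\lambda^2\mathbf 1$. In $O_{a,X}(\log(1/\lambda))$ steps, we can steer forward from $x_0$ and backward from $x^*$ into a ball about $\pi$ of fixed radius $B_1$. Extend the backward path by $J$ further steps inside this ball.

On the concentric ball of radius $3B_1$, we have $\rho(F^{-1}x)=O_a(\lambda^2)$. Since $z$ is smooth in $v$ at $\mathbf e_h$, this gives $Dz=O_a(\lambda^2)$. Hence

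$$\|DT_d\|=\|(b^{-1}\mathrm{Id}+Dz)^{-1}\|\le1-\lambda/2$$

on that ball.

After the forward path, present the data of the backward path in reverse. The first $J$ steps reduce the distance between the two paths to at most $2B_1(1-\lambda/2)^J$. By Proposition 1, the remaining steps multiply it by at most $\lambda^{-O_{a,X}(1)}$. Choose $J$ to make the product at most $\delta$. □

**Corollary 12.** *Suppose that $K$ has rank $m$ and the learner is responsive for all $a\in[0,1]$. Then $\mathrm{TC}=O(\log(1/\delta))$ for every prior and every target if and only if $\epsilon_\theta=\infty$ and $\epsilon_\eta>0$.*

*Proof.* Combine Proposition 2(ii), Theorem 8 and Proposition 11. □

## 3 Additional Examples

### 3.1 Responsive Problems

**Proposition 13.** *The hypotheses of Corollary 12 hold in each of the following cases.*

*(i) There are two hypotheses, and the columns of $K$ are not proportional.*

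*(ii) The rows of $C$ affinely span $V$, which is generic for $n\ge m$, and $\epsilon_P$ is sufficiently large.*

*(iii) The marginal $\eta$ is uniform, and the columns of $K$ are independent and uniform on $\mathcal P(\mathcal D)$. In this case they hold with probability tending to $1$ as $n\to\infty$ with $m$ fixed.*

*(iv) We have $n=m$, $\eta$ is uniform, and $K$ has entries $2$ on the diagonal and $1$ elsewhere.*

*Proof.* (i) The ratio $Z_2/Z_1=\sum_dq_1^v(d)K_{d2}/K_{d1}$ is an average with positive weights. It lies strictly between the smallest and the largest of the ratios $K_{d2}/K_{d1}$.

(ii) Let $\bar\eta$ be the normalization of $\eta^a$. Its entries are bounded below uniformly in $a$. Expanding $K=e^{-C/\epsilon_P}$ gives

$$z(v)=\bar\eta\cdot\ell+O_C(\epsilon_P^{-2}),$$

uniformly in $v$ and $a$. The point $\bar\eta\cdot\ell$ lies inside the hull of the $\ell_d$, at a distance of order $1/\epsilon_P$ from its boundary. So the learner is responsive for large $\epsilon_P$.

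The vectors $\epsilon_P(K_{dj}/K_{dh}-1)_{j\ne h}$ converge to $(C_{dh}-C_{dj})_{j\ne h}$. They therefore affinely span $\mathbb R^{m-1}$ for large $\epsilon_P$, which gives $\operatorname{rank}K=m$.

(iii) Scaling columns changes neither the rank nor responsiveness. So we may take the $K_{dj}$ to be independent standard exponentials. The rank is $m$ almost surely when $n\geq m$.

Let $\alpha_d$ and $\beta_d$ be the smallest and largest entries of row $d$. For all $v\in\Delta$ and $a\in[0,1]$,

$$\min(\alpha_d,\alpha_d/\beta_d)\le K_{dj}(Kv)_d^{-a}\le Y_d:=\beta_d+\beta_d/\alpha_d.$$

The average of the lower bounds converges to a positive constant. For every $r\in(0,1)$, we have $\mathbb E(\sum_dY_d)^r\le n\,\mathbb EY_1^r<\infty$. By Markov's inequality, $\sum_dY_d\le n^{1+o(1)}$ in probability. Hence $\sup_{v,a}|z(v)|=o(\log n)$ in probability.

On the other hand, a row has $K_{dj}\in[n^{-1/2},2n^{-1/2}]$ and all its other entries in $[1,2]$ with probability of order $n^{-1/2}$. With probability tending to $1$, such a row exists for every $j$. These rows have $\ell_d=-\frac12(\log n)\mathbf e_j+O(1)$. Their convex hull contains a ball about $0$ with radius of order $\log n$.

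(iv) The matrix $K$ is invertible, and $\ell_d=(\log2)\mathbf e_d$. Normalize $u=(\eta/Kv)^a$ to have sum $1$. Then $Z_j\propto1+u_j$. Since $(Kv)_d\in[1,2]$, we have $u_{\min}\ge1/(2m)$. Therefore

$$\sum_j\log\frac{1+u_j}{1+u_{\min}}\le\sum_j(u_j-u_{\min})\le\frac12<\log2.$$

So $z(v)$ has a representative with positive entries that sum to $\log 2$, and it is interior to the hull of the $\ell_d$. □

### 3.2 Leaving the Bayesian Corner

**Proposition 14.** *Consider the problem of Proposition 13(iv), with $\epsilon_\theta=\infty$. Let $X\subset V$ be a ball.*

*(i) For $a=0$, the targets teachable from $x_0$ lie in a translate of a lattice.*

*(ii) Uniformly in $a\in(0,1]$ and sufficiently small $\delta$,*

$$\sup_{x_0,x^*\in X}\mathrm{TC}(x_0,x^*,\delta)=\Theta_X\big(\log(1/\delta)+1/a\big).$$

*(iii) Fix $a>0$, and draw data independently from $\eta$. There is $c>0$ such that almost surely, for all large $k$ and all $x_0,x^*\in X$, some ordering of the first $k$ data takes $x_0$ to within $e^{-ck}$ of $x^*$.*

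*Proof.* For $a=0$, we have $z=0$ in $V$. All log-odds then change by integer multiples of $\log2$, which gives (i).

The upper bound in (ii) is Theorem 8. The logarithmic lower bound follows from the volume bound in Proposition 2(i). For the other lower bound, fix $x_0\in X$ and a target in $X$ off the translated lattice. Since $z=O(a)$, the learner is within $O(ak)$ of that lattice after $k$ data. For small $\delta$, this forces $k\ge c_X/a$.

For (iii), at $v=\mathbf e_j$ the coordinate $u_j$ is $2^{-a}$ times each of the others. So $z_j=-t(\log2)\mathbf e_j$ in $V$, with the same $t>0$ for all $j$. Thus $\mathcal S_j$ is the single point $\eta-t(\mathbf e_j-\eta)$, and $\mathcal S$ is a full-dimensional simplex centered at $\eta$. Apply Theorem 10 and the strong law of large numbers. □

The conclusion of (iii) also holds for the cooperative learner on every $2\times2$ problem of rank two, with any positive $\eta$. In the coordinate $x_2-x_1$, strict Jensen inequalities give

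$$z_2=-\log\mathbb E_\eta e^{-\ell}<\mathbb E_\eta\ell<\log\mathbb E_\eta e^{\ell}=z_1,$$

so $\eta$ is interior to $\mathcal S$.

### 3.3 Limits of the Results

The rank condition alone does not make every belief teachable. Suppose that $\epsilon_\theta=\infty$ and $K_{d2}=\sqrt{K_{d1}K_{d3}}$ for all $d$, which is compatible with full rank. The Cauchy–Schwarz inequality gives $Z_2^2\le Z_1Z_3$. So $\theta_1\theta_3/\theta_2^2$ never increases, whatever the value of $\epsilon_\eta$.

Near the Bayesian corner, responsiveness is the right condition apart from borderline cases. Let $z^0$ be the constant value of $z$ at $a=0$, so that $z(v)=z^0+O(a)$. If $K$ has rank $m$ and $z^0$ is interior to the hull of the $\ell_d$, then Theorem 8 applies for all small $a>0$. If $z^0$ is outside the hull, a separating functional is monotone along every path for small $a$, so some beliefs are not teachable. For general $a$ and $m\ge3$, we have proved only that our conditions are sufficient.

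Our teacher knows the learner's prior, and the learner computes exactly with a fixed $\eta$. We have not treated the (RS) learner of Wang et al. [2023], who re-estimates $\eta$ from the data. The best constant in front of $\log(1/\delta)$ also remains open.
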